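# Continuation in the Replica Number by Convexity: A Short Proof for the Discrete Random Energy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the result of Ogure and Kabashima on the moments $\langle Z^n\rangle$ of the discrete random energy model, in both its canonical and grand canonical versions. For real $0<n<1$, the thermodynamic limit follows from Hölder's inequality and an elementary upper bound on moments of order slightly above one. The limit has a phase transition in $n$ whenever the temperature lies below a positive freezing temperature. One argument covers all three phases, with no saddle point, counting of energy levels or large deviation estimate. The exact formula for finite size and complex $n$ with $\operatorname{Re}n>0$ is proved separately, along the original lines.

## 1. Introduction

The replica method (RM) computes the moments $\langle Z^n\rangle$ of a random partition function for $n=1,2,\ldots$ and then uses the resulting expressions for $0<n<1$. Random energy models [1] are a standard test of this step, because their non-integer moments can be found by other means. Gardner and Derrida [2] found them for Gaussian energies. A large deviation principle for the free energy was later proved in Ref. [3].

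Ogure and Kabashima [4] studied the discrete random energy model (DREM), whose energies are binomial. For its grand canonical version they expressed $\langle Z^n\rangle$ as a contour integral, valid for finite size and $\operatorname{Re}n>0$. From this they derived the thermodynamic limit for $0<n<1$, and found a transition at a critical replica number at low temperature. They treated the canonical version in Ref. [5]. Their passage to the limit replaces a sum by an integral and double exponentials by their limiting shapes. It then evaluates two nested saddle points, phase by phase.

The shortest rigorous route that we know of is type class enumeration [6, 7]. It consists of four steps:

1. Reduce the moment to the largest contribution of a single energy level.
2. Estimate the mean occupation of each level by the binary entropy.
3. Bound the fractional moments of the occupation numbers from both sides, separately for rare and abundant levels.
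4. Optimize over these two ranges of levels.

A related exponent in quantum soft covering has recently been obtained through real and complex interpolation of tensor powers [8].

Here we show that none of these steps is needed. We regard $n$ as a ratio of two temperatures. The suitably normalized logarithm of the moment is then jointly convex in the two temperatures, and it is known exactly where they coincide. Convexity turns an easy *upper* bound for $n>1$ into the sharp *lower* bound for $n<1$. The binomial distribution enters only through the first moment $\langle Z\rangle$.

The ingredients are classical. The second temperature is that of partial annealing [9], and the convexity is Hölder's inequality for mixed norms [10]. The upper bound for $n<1$ is of Gallager's type [11]. The bound for $n>1$ is an easy case of Rosenthal's inequality [12], proved as in Hayashi's work [13]. Bounding a low moment from below by means of a higher one goes back to Littlewood [14], and moments of order just above one are a familiar tool for random cascades [15]. Monotonicity and convexity in $n$ at fixed temperature have been used to construct symmetry-broken solutions within RM [5, 16]. Our contribution is the extrapolation in *both* temperatures in §3.2, which we have not seen elsewhere.

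Section 2 defines the model and states the theorem, and Section 3 proves it. Section 4 relates the proof to replica symmetry breaking, and Section 5 concludes. The appendix covers real $n\ge1$.

## 2. The model and its replica solutions

Let $N,M$ be positive integers and put $\alpha=M/N$. Let $\epsilon_1,\epsilon_2,\ldots$ be independent energies with distribution

$$
P(E_j)=2^{-M}\binom Mj,\qquad E_j=j-\frac M2\qquad(j=0,\ldots,M).
$$

At temperature $T=1/\beta>0$ the partition function is

$$
Z=Z_T=\sum_{A=1}^{K}e^{-\epsilon_A/T}.
$$

In the canonical model (CDREM), $K=2^N$. In the grand canonical model (GCDREM), $K$ is a Poisson variable of mean $2^N$, independent of the energies. By Poisson splitting, the latter is the model of Ref. [4], in which the levels $E_j$ have independent Poisson occupation numbers with means $\gamma_j=2^NP(E_j)$.

We write $\langle\cdots\rangle$ for the expectation and set $0^n=0$ for $\operatorname{Re}n>0$. All positive moments are finite, since $Z\le Ke^{\beta M/2}$.

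In both versions $\langle Z_T\rangle=2^N\cosh^M(\beta/2)$, so that

$$
f(T)\equiv\frac TN\log\langle Z_T\rangle=T\Big(\log2+\alpha\log\cosh\frac1{2T}\Big). \tag{2.1}
$$

The derivative of $f$ is the annealed entropy

$$
f'(T)=s(\beta)\equiv\log2+\alpha\Big(\log\cosh\frac\beta2-\frac\beta2\tanh\frac\beta2\Big). \tag{2.2}
$$

Since $s'(\beta)=-\alpha\beta/(4\cosh^2(\beta/2))$, the function $s$ decreases strictly from $\log2$ to $(1-\alpha)\log2$. For $\alpha>1$ it has a unique zero $\beta_c$, and for $\alpha\le1$ we put $\beta_c=\infty$. Thus $f$ decreases below the freezing temperature $T_c=1/\beta_c$ and increases above it.

RM offers three candidates for $\lim N^{-1}\log\langle Z^n\rangle$. Two are replica symmetric, and the third, defined for $\alpha>1$, has one step of replica symmetry breaking.

- **RS1:** $\ \phi_{\rm RS1}(n)=n\big(\log2+\alpha\log\cosh\frac\beta2\big)=n\beta f(T)$.
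- **RS2:** $\ \phi_{\rm RS2}(n)=\log2+\alpha\log\cosh\frac{n\beta}2=n\beta f(T/n)$.
- **1RSB:** $\ \phi_{\rm 1RSB}(n)=\frac{n\alpha\beta}2\tanh\frac{\beta_c}2=n\beta f(T_c)$.

The last equality uses $s(\beta_c)=0$.

Let $H$ be the curve of points at distance $1$ from $[0,\infty)$. It starts at $+\infty+i$, passes to the left of the origin and ends at $+\infty-i$. Powers of $-\rho$ are taken with $|\arg(-\rho)|<\pi$.

**Theorem** (Ogure and Kabashima [4, 5]). *Let $\beta>0$ and $\omega=e^{-\beta}$.*

*(i) For all $N,M$ and all complex $n$ with $\operatorname{Re}n>0$,*

$$
\langle Z^n\rangle=\omega^{-nM/2}\,\frac{i\,\Gamma(1+n)}{2\pi}\int_H(-\rho)^{-n-1}L(\rho)\,d\rho, \tag{2.3}
$$

*where*

$$
L(\rho)=\begin{cases}\exp\Big[-\sum_{j=0}^M\gamma_j\big(1-e^{-\omega^j\rho}\big)\Big]&\text{for GCDREM},\\[2mm] \Big(\sum_{j=0}^MP(E_j)\,e^{-\omega^j\rho}\Big)^{2^N}&\text{for CDREM}.\end{cases}
$$

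*Both sides of Eq. (2.3) are holomorphic in this half plane.*

*(ii) Let $0<n<1$ be real, and let $N\to\infty$ with $\alpha>0$ fixed. In both versions,*

$$
\phi(n)\equiv\lim_{N\to\infty}\frac1N\log\langle Z^n\rangle=n\beta\min_{T\le\tau\le T/n}f(\tau). \tag{2.4}
$$

*Explicitly, with $n_c=\beta_c/\beta$,*

$$
\phi(n)=\begin{cases}\phi_{\rm RS1}(n)&(\beta\le\beta_c),\\ \phi_{\rm RS2}(n)&(\beta>\beta_c,\ n\ge n_c),\\ \phi_{\rm 1RSB}(n)&(\beta>\beta_c,\ n\le n_c).\end{cases} \tag{2.5}
$$

*In particular, if $\alpha>1$ and $\beta>\beta_c$, then $\phi$ is not analytic at $n_c\in(0,1)$.*

By the reflection formula, the constant $i\Gamma(1+n)/2\pi$ equals $1/\tilde\Gamma(-n)$ in the notation of Ref. [4], where $\tilde\Gamma(z)=-2i\sin(\pi z)\Gamma(z)$.

## 3. Direct calculation of the moment

The two parts of the theorem are proved independently of each other.

### 3.1. Formula at finite size

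We follow Ref. [4], except that no regularization at $Z=0$ is needed. Hankel's formula [17, §12.22] states that

$$
\frac1{\Gamma(z)}=\frac{i}{2\pi}\int_H(-\rho)^{-z}e^{-\rho}\,d\rho ,
$$

and the same holds with $H$ replaced by any positive multiple of $H$. Taking $z=n+1$ and rescaling $\rho$ gives, for $c>0$,

$$
c^n=\frac{i\,\Gamma(1+n)}{2\pi}\int_H(-\rho)^{-n-1}e^{-c\rho}\,d\rho. \tag{3.1}
$$

For $\operatorname{Re}n>0$ this also holds at $c=0$, because the primitive $(-\rho)^{-n}/n$ vanishes at both ends of $H$.

Take $c=\omega^{M/2}Z=\sum_{A\le K}\omega^{\epsilon_A+M/2}$, which lies in $[0,K]$. On $H$ we have $|e^{-c\rho}|\le e^K$, and $\langle e^K\rangle$ is finite. Moreover, $|(-\rho)^{-n-1}|$ has an integrable majorant on $H$, locally uniformly in $\operatorname{Re}n>0$. Hence we may average Eq. (3.1) under the integral sign, and the result is holomorphic in $n$. Finally, independence gives

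$$
\langle e^{-c\rho}\rangle=\Big\langle\Big(\sum_jP(E_j)\,e^{-\omega^j\rho}\Big)^K\Big\rangle=L(\rho).
$$

This proves (i). ∎

### 3.2. Thermodynamic limit

Introduce a second temperature $\theta=T/n$, and define for all $T,\theta>0$

$$
F_N(T,\theta)=\frac\theta N\log\big\langle Z_T^{\,T/\theta}\big\rangle .
$$

Then $N^{-1}\log\langle Z^n\rangle=n\beta F_N(T,T/n)$ and $F_N(T,T)=f(T)$. We need two facts about this function.

**Lemma 1.** *$F_N$ is nondecreasing in $T$, nonincreasing in $\theta$, and jointly convex in $(T,\theta)$.*

*Proof.* For a nonnegative function $x$ on a measure space and $a>0$, put $[x]_a=(\int x^{1/a})^a$. Then

$$
e^{NF_N(T,\theta)}=\Big[\,[e^{-\epsilon}]_T\,\Big]_\theta ,
$$

where the inner bracket uses the counting measure on the states and the outer one uses the probability measure of the disorder. The quantity $[x]_a$ is nondecreasing in $a$ for a counting measure and nonincreasing in $a$ for a probability measure. This gives the monotonicity.

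For $0<\lambda<1$ and $a=\lambda a_0+(1-\lambda)a_1$, Hölder's inequality with the conjugate exponents $a/(\lambda a_0)$ and $a/((1-\lambda)a_1)$ reads

$$
[x^\lambda y^{1-\lambda}]_a\le[x]_{a_0}^\lambda\,[y]_{a_1}^{1-\lambda}.
$$

Applying it to the inner bracket with $x=y=e^{-\epsilon}$, and then to the outer bracket, gives the convexity. ∎

**Lemma 2.** *If $0<v<u\le2v$, then*

$$
F_N(u,v)\le\max\{f(u),f(v)\}+\frac{v\log2}N .
$$

*Proof.* Put $p=u/v\in(1,2]$ and $x_A=e^{-\epsilon_A/u}$. The power $p-1$ is subadditive, so

$$
Z_u^p=\sum_Ax_AZ_u^{p-1}\le Z_v+\sum_Ax_A(Z_u-x_A)^{p-1}. \tag{3.2}
$$

Let $b_k=\langle(x_1+\cdots+x_k)^{p-1}\rangle$, with $b_k=0$ for $k\le0$. By independence,

$$
\Big\langle\sum_Ax_A(Z_u-x_A)^{p-1}\Big\rangle=\langle x_1\rangle\langle Kb_{K-1}\rangle\le2^N\langle x_1\rangle\langle b_K\rangle=\langle Z_u\rangle\langle Z_u^{p-1}\rangle. \tag{3.3}
$$

For CDREM the inequality holds because $b_k$ increases with $k$. For GCDREM it is an equality, because $k\Pr(K=k)=2^N\Pr(K=k-1)$. Jensen's inequality gives $\langle Z_u^{p-1}\rangle\le\langle Z_u\rangle^{p-1}$. Therefore

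$$
\langle Z_u^p\rangle\le\langle Z_v\rangle+\langle Z_u\rangle^p=e^{Nf(v)/v}+e^{Nf(u)/v}, \tag{3.4}
$$

and the lemma follows on taking logarithms. ∎

*Proof of (ii).* Put $\theta=T/n>T$, and let $\tau$ minimize $f$ on $[T,\theta]$. Monotonicity gives the upper bound at once:

$$
F_N(T,\theta)\le F_N(\tau,\tau)=f(\tau). \tag{3.5}
$$

For the lower bound, prolong the segment from $(T,\theta)$ to $(\tau,\tau)$ slightly beyond the diagonal, to the point

$$
u=\tau+t(\tau-T),\qquad v=\tau+t(\tau-\theta).
$$

For small $t>0$ we have $0<v<u\le2v$ and $v\le\tau$. Since $(1+t)(\tau,\tau)=t(T,\theta)+(u,v)$, convexity and Lemma 2 give

$$
(1+t)f(\tau)\le tF_N(T,\theta)+\max\{f(u),f(v)\}+\frac{\tau\log2}N. \tag{3.6}
$$

As $\tau$ is a minimizer, $f$ does not decrease to first order on moving from $\tau$ towards either endpoint. That is,

$$
f'(\tau)(\tau-T)\le0,\qquad f'(\tau)(\tau-\theta)\le0.
$$

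Taylor's formula therefore shows that $f(u)$ and $f(v)$ are both at most $f(\tau)+Ct^2$, with $C$ independent of $N$ and of small $t$. Inserting this into Eq. (3.6) yields

$$
F_N(T,\theta)\ge f(\tau)-Ct-\frac{\tau\log2}{Nt}. \tag{3.7}
$$

With $t=N^{-1/2}$, Eqs. (3.5) and (3.7) prove Eq. (2.4), with an error $O(N^{-1/2})$.

It remains to read off the minimizer. By Eq. (2.2), it is the point of $[T,T/n]$ nearest to $T_c$.

- **(A)** If $\beta\le\beta_c$, then $\tau=T$, which gives RS1.
- **(B)** If $\beta>\beta_c$, then $\tau=T/n$ for $n\ge n_c$, which gives RS2, and $\tau=T_c$ for $n\le n_c$, which gives 1RSB.

This is Eq. (2.5). In case (B), $\phi''$ jumps at $n_c$ from $0$ to $\alpha\beta^2/(4\cosh^2(\beta_c/2))>0$, so $\phi$ is not analytic there. ∎

## 4. Origin of 1RSB: convexity in two temperatures

The two terms on the right of Eq. (3.4) are exactly the RS2 and RS1 expressions at replica number $p$. Thus the proof uses only the replica symmetric solutions, and only just above $p=1$, where they are easy to control. Convexity then forces the symmetry-broken solution below one.

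In terms of $m=T/\tau$, Eq. (2.4) becomes

$$
\phi(n)=\min_{n\le m\le1}\frac nm\Big(\log2+\alpha\log\cosh\frac{m\beta}2\Big).
$$

This is the usual 1RSB expression with block size $m$. The reversed range $n\le m\le1$ and the choice of a minimum, which RM has to prescribe, both come from the monotonicity in Eq. (3.5).

It is essential that the temperature may vary in the extrapolation. For fixed $\beta>\beta_c$, convexity in $n$ and the values at $n\ge1$ give only the tangent to RS2 at $n=1$. That tangent lies strictly below $\phi(n)$ for $0<n<1$. In the 1RSB phase our segment instead crosses the line $n=1$ at the freezing temperature, where $f'=0$, and nothing is lost to first order in $t$.

The proof of Eq. (2.4) applies unchanged to $2^N$ independent, identically distributed energies whenever $(T/N)\log\langle Z_T\rangle$ is a finite $C^2$ function $f(T)$ independent of $N$. For centered Gaussian energies of variance $NJ^2/2$, one has $f(T)=T\log2+J^2/(4T)$. This recovers the exponents of Ref. [2] for $0<n<1$.

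## 5. Summary

We have proved the finite-size formula for $\operatorname{Re}n>0$ and the thermodynamic limit for real $0<n<1$, for both versions of DREM. The limit rests on Hölder's inequality, the moment bound (3.4) and the first-order condition at a minimum of $f$. The phases are distinguished only at the end, when that minimum is located. For $\alpha>1$ and $\beta>\beta_c$, the transition at $n_c$ occurs when the second temperature $T/n$ passes through $T_c$.

## Appendix A. Real replica numbers $n\ge1$

For completeness, we show that in both versions

$$
\lim_{N\to\infty}\frac1N\log\langle Z^n\rangle=\max\{\phi_{\rm RS1}(n),\phi_{\rm RS2}(n)\}\qquad(n\ge1).
$$

The case $n=1$ is Eq. (2.1), so let $n>1$. The monotonicity in Lemma 1 gives $F_N(T,T/n)\ge\max\{f(T),f(T/n)\}$, which is the lower bound.

For the upper bound, replace subadditivity in Eq. (3.2) by $(x+y)^{n-1}\le2^{n-1}(x^{n-1}+y^{n-1})$. Equation (3.3) holds for every $p>1$, and Jensen's inequality gives $\langle Z^{n-1}\rangle\le\langle Z^n\rangle^{1-1/n}$. Hence

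$$
\langle Z^n\rangle\le2^{n-1}\Big(\langle Z_{T/n}\rangle+\langle Z\rangle\langle Z^n\rangle^{1-1/n}\Big).
$$

According to which of the two terms is larger, either $\langle Z^n\rangle\le2^n\langle Z_{T/n}\rangle$ or $\langle Z^n\rangle\le2^{n^2}\langle Z\rangle^n$. The constants do not depend on $N$, which proves the claim. ∎
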